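# The Price of Auxiliary Knowledge: Optimal Reconstruction Advantage for Marginal Queries with Applications to Noise Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-driven calibration sets the noise of a data release from the advantage of a specified attacker. Reconstruction advantage (RAD) makes this possible for attackers who already know something about their target. Existing RAD bounds concern a given mechanism or privacy guarantee. They do not say how much error a risk level forces on every mechanism, or how that error depends on the attacker's knowledge.

We answer both questions for the $w$-way marginals of $n$ uniformly random records with $d$ binary attributes. Suppose the mean squared error $\sigma^2$ is below $\min\{n,d^{w-1}\}$ by a polylogarithmic factor. Then every mechanism lets an informed attacker narrow the target down to about $1+\sigma^2$ candidate records. Adding $\sigma^2$ dummy records is therefore asymptotically optimal, and we obtain the optimal RAD in closed form, including its leading constant. Risk $\gamma$ against an attacker who knows $s$ attributes costs squared error $\min\{2^s/\gamma,\ d^{w-1},\ n\}$, up to logarithmic factors near the crossover. Each known attribute doubles the necessary squared error, until about $(w-1)\log_2 d$ attributes exhaust the gain.

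## 1. Introduction

Differential privacy (DP) [7] protects a participant against an attacker who may know the whole target record. This protection is expensive in high dimension, so recent work calibrates noise to the success of reconstruction attacks [2, 13, 17]. Guerra-Balboa, Sauer, Arcolezi and Strufe [12] observed that such a calibration must account for *auxiliary knowledge* about the target. They introduced reconstruction advantage (RAD), computed it exactly for any given mechanism, and proposed inverting this formula to set the noise.

That procedure finds the best noise scale within a chosen family of mechanisms. It leaves two questions open. What is the best utility at a given risk when the mechanism is arbitrary? And how much of that utility depends on the assumption made about auxiliary knowledge?

We resolve both for marginal queries, the basic workload of census releases. Consider any mechanism that answers the $w$-way parity queries on $n$ uniform records in $\{\pm1\}^d$, with mean squared error $\sigma^2$ per query. The attacker knows the other records and $s$ attributes of the target, and tries to reconstruct the target approximately. For integer $\sigma^2$ below $\min\{n,d^{w-1}\}$ by a polylogarithmic factor, we prove that the smallest possible RAD is

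$$
(1+o(1))\,\frac{B}{1+\sigma^2}\left(1-\Big(1-\frac1B\Big)^{1+\sigma^2}\right),
\qquad
B=\begin{cases}2^{s}& w\text{ odd},\\ 2^{s-1}& w\text{ even},\ s\ge1.\end{cases}
$$

This is the risk of publishing the target's record, shuffled among $\sigma^2$ random ones. No other use of the error budget does better.

We make the following contributions:

- We show that every accurate release reveals a short list containing a near copy of the target, with the optimal list size (Theorem 4.4).
- We determine the optimal RAD over all mechanisms, for reconstruction (Theorem 5.3) and for attribute inference (Theorem 5.5).
- We show that $O(\log d)$ known attributes force squared error $\Omega(\min\{n,d^{w-1}\})$. When $n\le c\,d^{w-1}$, the attacker needs no knowledge of the other records (Theorem 6.1).
- We derive the optimal calibration law (Corollary 6.2). Calibrated Laplace and Gaussian noise can miss it by a factor of order $d^{w-1}$ (Proposition 6.3).

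Our results concern the uniform prior and large $d$. As in the definition of RAD, the attacker is computationally unbounded.

## 2. Background

This section fixes the workload, the threat models and the tools that we use.

### 2.1 Marginal Queries

Fix $w\ge2$ and let $k=\binom dw$. For $z\in\{\pm1\}^d$, let $\chi(z)\in\{\pm1\}^k$ list the products $\prod_{j\in T}z_j$ over all $T\subseteq[d]$ of size $w$. The database $D$ is a multiset of independent uniform records $Z_1,\dots,Z_n$. A mechanism $\mathcal M$ is any randomized map from such multisets to $\mathbb R^k$. Its error is

$$
\operatorname{err}(\mathcal M)=\frac1k\,\mathbb E\Big\|\mathcal M(D)-\sum_{i=1}^n\chi(Z_i)\Big\|^2 .
$$

The noise may be biased, correlated and data dependent. Each parity is a signed sum of the $2^w$ cells of a contingency table. Our lower bounds therefore also apply to the tables, with a factor $4^w$ in the error.

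Let $\ell(x,v)$ be the fraction of attributes on which $x$ and $v$ differ. For even $w$ the queries cannot distinguish $z$ from $-z$, so we put

$$
\Delta(x,v)=\begin{cases}\ell(x,v)& w\text{ odd},\\ \min\{\ell(x,v),\ell(x,-v)\}& w\text{ even}.\end{cases}
$$

This is a pseudometric. We write $\Delta(x,V)$ for the distance from $x$ to the nearest member of a list $V$.

### 2.2 Reconstruction Advantage

The target is $Z_1$. The attacker sees the output $\theta$, the records $D_-=(Z_{u+1},\dots,Z_n)$, and the target's attributes in a set $S\subseteq[d]$. The case $u=1$ is the informed attacker of [2, 12]. The case $u=n$ is an attacker who knows no other record.

**Definition 2.1** (adapted from [12]). The *reconstruction advantage* of an attack is its success probability when $\theta\sim\mathcal M(D)$, minus its success probability when the mechanism receives an independent record in place of $Z_1$.

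We consider two goals.

- *Reconstruction.* For a fixed $\eta\in(0,1/4)$, the attacker must output $\tilde z$ with $\ell(\tilde z,Z_1)\le\eta$. We write $\mathrm{RAD}_s(\mathcal M)$ for the largest advantage over all attacks and all $S$ of size $s$.
- *Attribute inference.* The attacker must guess one attribute $j\notin S$. We write $\mathrm{Adv}_s(\mathcal M)$ for the largest advantage over all attacks, all $S$ of size $s$, and all $j$. The subtracted probability is $1/2$.

For even $w$ we assume $s\ge1$; the first known attribute only fixes the global sign. We define $B$ as in the introduction.

Probabilities include the draw of $D_-$, so our lower bounds also hold for the worst $D_-$. Our upper bounds on risk hold for every $D_-$.

Suppose a reconstruction attack reads at most $s$ attributes of a non-participant. Hoeffding's inequality and a union bound over their values give

$$
\Pr[\text{success}]\le 2^s e^{-d/8}. \tag{1}
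$$

### 2.3 Probability Results

We use the inequalities of Hoeffding (also for sampling without replacement) and Bernstein, and the symmetrization and contraction inequalities [18]. We also use Bonami's inequality $\|f\|_4\le3\|f\|_2$ for polynomials $f$ of degree two in independent signs [22]. Finally, we need two facts on random matrices.

**Theorem 2.2** ([24, Theorems 5.39 and 5.62]). *There are absolute constants $C,c>0$ such that the following hold.*

1. *A $d\times r$ matrix of independent uniform signs has operator norm at most $\sqrt d+C\sqrt r+x$ with probability at least $1-2e^{-cx^2}$.*
2. *Let $\varphi_1,\dots,\varphi_J$ be independent unit vectors in $\mathbb R^k$, with $J\le k$ and $\mathbb E\varphi_l\varphi_l^\top=I/k$. Their Gram matrix $G$ satisfies*
$$
\mathbb E\|G-I\|\le C\Big(\log J\cdot\mathbb E\max_l\sum_{l'\ne l}\langle\varphi_l,\varphi_{l'}\rangle^2\Big)^{1/2}.
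$$

From now on, $C$ and $c$ denote positive constants. They may depend on $w$, on $\eta$, and on the fixed parameters $\rho,t$ when these appear.

## 3. Review of the Related Work

**Attack-based calibration.** Bounds on reconstruction in terms of DP guarantees appear in [2, 13, 17, 23], and [12] gives the exact RAD of a known mechanism. Cairney-Leeming, Bombari and Mondelli [4] study a sharp transition for reconstruction under DP. Margaryan and Gupta [20] relax DP to prevent reconstruction with less noise. We impose no privacy guarantee and minimize the risk over all mechanisms of a given accuracy.

**Attacks on arbitrary mechanisms.** Dinur and Nissim [6] initiated this subject, and our decoder follows their principle of searching for a database consistent with the answers. The closest result is due to Kasiviswanathan, Rudelson, Smith and Ullman [14]. Up to logarithmic factors, they show that marginals with squared error below $\min\{n,d^{w-1}\}$ disclose a sensitive column. Their attacker knows all other attributes of all records. Tracing attacks [3, 8] use the entire target record, and Levi and Dagan [19] study a reduction from membership inference to reconstruction for learners. We are not aware of an earlier result that determines the optimal error as a function of the number of known attributes.

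**Reconstruction and linkage.** Census tables have been turned into anonymous records experimentally [5, 10]. Narayanan and Shmatikov [21] showed that logarithmically many attributes can identify a record in released microdata. Our attack combines these two steps, and we prove that the combination is optimal. Hiding among dummy records is also an old idea [15], related to the privacy blanket of the shuffle model [1]. What we add is its optimality.

**Tensor decomposition.** Recovering records from $w$-way marginals is a tensor decomposition problem; see [16] for exact binary factorization when $w=2$. For $w\ge3$ we use the idea, found for instance in Ge and Ma [11], that the polynomial of a random tensor is large only near its components. For $w=2$ we use a form of the Friedgut–Kalai–Naor argument [9]. We prove the versions that we need, which allow up to order $d^{w-1}$ components.

## 4. Reconstructing a Short List

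In this section we turn any accurate release into a short list of candidates. The attacker deliberately *forgets* some known records, which places the target in an exchangeable group of $J$ records. When $J\gg\sigma^2$, the error is too small to hide more than a small fraction of the group. The attacker decodes the group, and then uses the forgotten records to shorten the list.

Write $\varphi=\chi/\sqrt k$, so that $\|\varphi(z)\|=1$. Let $K(x,v)=\langle\varphi(x),\varphi(v)\rangle$.

**Lemma 4.1.** *Let $q=\langle x,v\rangle/d$. Then*

$$
|K(x,v)-q^w|\le \frac{w^2}{d},\qquad
|K(x,v)|\le C\big(|q|+d^{-1/2}\big)^w,\qquad
\|\varphi(x)-\varphi(v)\|^2\le4w\,\Delta(x,v).
$$

*For uniform $v$ we have $\mathbb E\varphi(v)=0$ and $\mathbb E\varphi(v)\varphi(v)^\top=I/k$.*

*Proof.* Put $y_j=x_jv_j$. Then $q^w$ is the mean of $y_{j_1}\cdots y_{j_w}$ over independent indices, and $K$ is the mean over distinct indices. A repetition has probability at most $\binom w2/d$, which gives the first bound.

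Next, $K=e_w(y)/k$, where $e_w$ is the elementary symmetric polynomial. With $A=d|q|+\sqrt d$, the power sums satisfy $|p_i(y)|\le A^i$. Newton's identities $je_j=\sum_{i=1}^j(-1)^{i-1}e_{j-i}p_i$ give $|e_j|\le A^j$ by induction. This proves the second bound.

A parity can differ only if its index set contains a differing attribute, which gives the third bound. The last statement is the orthogonality of parities. ∎

**Definition 4.2.** A list of records is *$t$-balanced* if, for any $j\le t$ of its members and any pattern in $\{\pm1\}^j$, the fraction of attributes showing that pattern is within $d^{-1/3}$ of $2^{-j}$.

A list $V=(v_1,\dots,v_J)$ is *$(\zeta,t)$-regular* if it is $t$-balanced and satisfies:

- **(R1)** the Gram matrix $G$ of $\varphi(v_1),\dots,\varphi(v_J)$ has $\|G-I\|\le\zeta$;
- **(R2)** $\sum_l K(x,v_l)\le1-\Delta(x,V)/200+\zeta$ for every $x\in\{\pm1\}^d$.

Regularity does not depend on the order of the list. Property (R1) implies

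$$
\sum_l\langle\varphi(v_l),y\rangle^2\le(1+\zeta)\|y\|^2\qquad\text{for all }y\in\mathbb R^k. \tag{2}
$$

**Lemma 4.3.** *For every $\rho\in(0,1)$ and $t\ge2$ there is $C$ with the following property. If $d\ge C$ and $J\le d^{w-1}$, then $J$ independent uniform records are $(\zeta,t)$-regular with probability at least $1-\rho$, where*

$$
\zeta=C\Big(\sqrt{J/d^{w-1}}+d^{-1/12}\Big).
$$

The proof is in Appendix A. In the following algorithm, $\rho_0=\rho/8$, and $\zeta$ is the value given by Lemma 4.3 for failure probability $\rho_0$.

> **Algorithm 1: List reconstruction**
>
> **Input:** $\theta$, $D_-$, and a group size $J\ge u$.
>
> 1. For $j\in\{u,J\}$, compute $R_j=\theta/\sqrt k-\sum_{i>j}\varphi(Z_i)$.
> 2. Choose a $(\zeta,t)$-regular list $V$ of $J$ records that minimizes $\|R_J-\sum_{v\in V}\varphi(v)\|$. Break ties by a fixed rule.
> 3. Return $\mathcal L=\{v\in V:\langle\varphi(v),R_u\rangle\ge1-\rho_0\}$.

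**Theorem 4.4** (List reconstruction). *For every $\rho\in(0,1)$ and $t\ge2$ there is $C_1$ with the following property. Suppose that $\operatorname{err}(\mathcal M)\le\sigma^2$, that $u\le J\le\min\{n,d^{w-1}\}$, and that*

$$
\tau:=\frac{\sigma^2}{J}+\sqrt{\frac{J}{d^{w-1}}}+d^{-1/12}\le\frac1{C_1}.
$$

*Then Algorithm 1 returns a $t$-balanced list of at most $J$ records such that*

$$
\mathbb E|\mathcal L|\le(1+\rho)(u+\sigma^2),
\qquad
\Pr\big[\Delta(Z_1,\mathcal L)\le C_1\tau\big]\ge1-\rho .
$$

*Proof.* Taking $C_1$ large makes $d$ large and $\zeta\le C\tau$ small. Let $\xi=\theta/\sqrt k-\sum_{i\le n}\varphi(Z_i)$. Then $\mathbb E\|\xi\|^2\le\sigma^2$ and $R_j=\sum_{i\le j}\varphi(Z_i)+\xi$. Since $\mathcal M$ receives a multiset, the records are exchangeable given $\xi$. The list $\mathcal L$ is balanced because $V$ is.

*Size of the list.* By (2), $(1-\rho_0)^2|\mathcal L|\le(1+\zeta)\|R_u\|^2$. Exchangeability and the Cauchy–Schwarz inequality give

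$$
\mathbb E\|R_u\|^2
=u+\mathbb E\|\xi\|^2+\frac{2u}{n}\,\mathbb E\Big\langle\sum_{i\le n}\varphi(Z_i),\xi\Big\rangle
\le u+\sigma^2+\frac{2u\sigma}{\sqrt n}
\le(1+2\sqrt\tau)(u+\sigma^2).
$$

Since $(1-\rho_0)^{-2}\le1+3\rho_0$, the first bound follows for large $C_1$.

*Decoding the group.* Condition on $\xi$ and on the multiset $\{Z_1,\dots,Z_J\}$. These determine $V$. Enumerate the multiset in a fixed order as $z_1,\dots,z_J$, and assume that it is regular. This assumption fails with probability at most $\rho_0$.

The true group is a candidate in Step 2, so

$$
\Big\|\sum_i\varphi(z_i)-\sum_l\varphi(v_l)\Big\|\le2\|\xi\|. \tag{3}
$$

By (R1), both sums have squared norm at least $(1-\zeta)J$. Expanding (3) and applying (R2) to $V$ gives

$$
(1-\zeta)J-2\|\xi\|^2\le\sum_{i,l}K(z_i,v_l)\le(1+\zeta)J-\frac1{200}\sum_i\Delta(z_i,V).
$$

Hence $\sum_i\Delta(z_i,V)\le400JW$, where $W=\zeta+\|\xi\|^2/J$.

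By balance, distinct $z_i$ are at distance at least $1/3$. The records with $\Delta(z_i,V)<1/6$ therefore have distinct nearest members of $V$. Pair them with those members and pair the rest arbitrarily. After relabeling $V$, we have $\Delta(z_i,v_i)\le6\Delta(z_i,V)$ for all $i$. With $e_i=\varphi(z_i)-\varphi(v_i)$, Lemma 4.1 and (3) yield

$$
\sum_i\Delta(z_i,v_i)+\sum_i\|e_i\|^2+\Big\|\sum_ie_i\Big\|^2\le CJW. \tag{4}
$$

*The target survives Step 3.* Under our conditioning, the positions of $Z_1,\dots,Z_u$ form a uniform $u$-subset $A\subseteq[J]$. The position $i^*$ of $Z_1$ is uniform in $A$. With $G$ the Gram matrix of $V$,

$$
\langle\varphi(v_{i^*}),R_u\rangle-1
=\big((G-I)\mathbf 1_A\big)_{i^*}
+\Big\langle\varphi(v_{i^*}),\sum_{i\in A}e_i\Big\rangle
+\langle\varphi(v_{i^*}),\xi\rangle .
$$

We bound the conditional second moment of each term. For the first, averaging over $i^*\in A$ gives at most $\zeta^2$. For the third, $i^*$ is uniform in $[J]$, so (2) gives at most $(1+\zeta)\|\xi\|^2/J$. For the second, (2) gives at most

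$$
\frac{1+\zeta}{u}\,\mathbb E_A\Big\|\sum_{i\in A}e_i\Big\|^2
\le\frac{1+\zeta}{J}\Big(\sum_i\|e_i\|^2+\Big\|\sum_ie_i\Big\|^2\Big)\le CW .
$$

Here we used that each index lies in $A$ with probability $u/J$, and that all pairs lie in $A$ with a common probability at most $u/J$.

By (4), the conditional mean of $\Delta(Z_1,v_{i^*})$ is also at most $CW$. Moreover, $\mathbb EW\le C\tau$. By Markov's inequality, the probability that the group is regular and $v_{i^*}\notin\mathcal L$ is at most $C\tau/\rho_0^2$. The probability that it is regular and $\Delta(Z_1,v_{i^*})>C_1\tau$ is at most $C/C_1$. For large $C_1$ both are at most $\rho_0$, and the total failure probability is at most $3\rho_0\le\rho$. ∎

Algorithm 1 needs no description of $\mathcal M$. An upper bound on the error is enough to choose $J$.

## 5. Optimal Reconstruction Advantage

We now compute the risk of adding dummy records and prove that no mechanism improves on it.

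A record $v$ *matches* $z$ on $S$ if $v_S=z_S$ or, for even $w$, if $v_S=\pm z_S$. A matching record is always given the sign for which $v_S=z_S$. A uniform record matches with probability $1/B$.

For real $L\ge1$, define

$$
g_B(L)=\int_0^1\Big(1-\frac xB\Big)^{L-1}dx=\frac BL\Big(1-\Big(1-\frac1B\Big)^L\Big).
$$

This function is convex and decreasing, and $Lg_B(L)$ is nondecreasing. Since $1-x/B\ge(1-x)^{1/B}$, we also have

$$
\frac1{1+(L-1)/B}\le g_B(L)\le\frac BL . \tag{5}
$$

For integer $L$, let $X\sim\mathrm{Bin}(L-1,1/B)$, and let $r_0,r_1,\dots$ be independent uniform signs. Then $g_B(L)=\mathbb E[1/(1+X)]$, and we define

$$
h_B(L)=\frac12\,\mathbb E\,\frac{|r_0+\dots+r_X|}{1+X}.
$$

The mean absolute value of a sum of $m\ge1$ signs lies between $1$ and $\sqrt m$. Therefore

$$
\tfrac12\,g_B(L)\le h_B(L)\le\tfrac12\sqrt{g_B(L)} . \tag{6}
$$

The *dummy mechanism* $\mathcal M_m$ adds $m$ independent uniform records to the database and releases the exact answers.

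**Proposition 5.1.** *The mechanism $\mathcal M_m$ is unbiased and has variance $m$ on every query and database. With $L=u+m$,*

$$
\mathrm{RAD}_s(\mathcal M_m)\le g_B(L)+L^2e^{-cd},
\qquad
\mathrm{Adv}_s(\mathcal M_m)\le h_B(L).
$$

*Proof.* Each dummy adds an independent uniform sign to each query, which gives the first claim.

Reveal to the attacker the multiset of the $L$ unknown and dummy records, each only up to sign if $w$ is even. Together with $D_-$, this determines $\theta$. Given this multiset and the known attributes, the target is uniform among the $1+X$ matching members.

Except with probability $L^2e^{-cd}$, all members are at $\Delta$-distance greater than $2\eta$. A reconstruction then succeeds for at most one of them, which gives the first bound. For attribute inference, the best guess is the majority value among the matching members. It succeeds with probability $\frac12+h_B(L)$. ∎

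The list from Algorithm 1 need not consist of independent records. The next lemma shows that it behaves as if it did when the known attributes are random.

**Lemma 5.2** (Linkage). *For every $\rho\in(0,1/2)$ there are $t\ge2$ and $c_0>0$ with the following property. Let $\mathcal L$ be a $t$-balanced list of $L$ records, let $v\in\mathcal L$, and let $z$ satisfy*

$$
(s+1)\big(\Delta(z,v)+d^{-1/3}\big)\le c_0 .
$$

*For even $w$, choose the sign of $v$ so that $\ell(z,v)=\Delta(z,v)$. Draw $j$ uniformly from $[d]$, and $S$ uniformly among the $s$-subsets of the remaining attributes.*

*Let $E$ be the event that $v$ and $z$ agree on $S\cup\{j\}$. Among the other members that match $z$ on $S$, let $X_+$ count those that agree with $z$ at $j$, and $X_-$ those that disagree. Put $\lambda=(L-1)/B$. Then:*

1. *$\Pr[E]\ge1-\rho$ and $\mathbb E[X_++X_-\mid E]\le(1+\rho)\lambda$.*
2. *If $\lambda\le\rho^{-2}$, the law of $(X_+,X_-)$ given $E$ is within total variation distance $\rho^3$ of its law for $L-1$ independent uniform records.*

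*Proof.* Fix disjoint sets of $a$ and $b$ other members, with $a+b<t$. For even $w$, also fix a sign for each. Consider the event that $E$ holds and that these signed members are counted in $X_+$ and $X_-$, respectively.

This event requires each of the $s+1$ sampled attributes to lie in a prescribed set. By balance, each such set has density $2^{-a-b}+O(\Delta(z,v)+d^{-1/3})$. Sampling without replacement changes each conditional probability by $O(s/d)=O(d^{-1/3})$. The event therefore has probability $(1+O_t(c_0))\,2^{-(a+b)(s+1)}$.

For even $w$ we sum over the $2^{a+b}$ sign choices, which give disjoint events because $s\ge1$. For either parity the result is $(1+O_t(c_0))(2B)^{-a-b}$. Summing over the sets of members gives

$$
\mathbb E\Big[\mathbf 1_E\binom{X_+}{a}\binom{X_-}{b}\Big]
=(1+O_t(c_0))\binom{L-1}{a+b}\binom{a+b}{a}(2B)^{-a-b}.
$$

Apart from its first factor, the right side is the same moment for independent records. The cases $a+b\le1$ prove the first claim.

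Suppose that the second claim fails for every $t$ and $c_0$. Take counterexamples with $t\to\infty$ and with $c_0\to0$ fast enough that all the factors $1+O_t(c_0)$ tend to one. The moments for independent records are at most $\rho^{-2(a+b)}/(a!\,b!)$. Hence, along a subsequence, both laws converge together with all their moments.

The two limits have the same moments. The bound above makes their generating functions entire, so the limits coincide. Weak convergence on $\mathbb N^2$ implies convergence in total variation, which is a contradiction. ∎

**Theorem 5.3** (Optimal RAD). *Let $d\to\infty$, with $n,u,s,\sigma$ depending on $d$ in such a way that*

$$
(u+\sigma^2)\log^3d=o(d^{w-1}),\qquad \sigma^2\log d=o(n). \tag{7}
$$

*Then every mechanism with $\operatorname{err}(\mathcal M)\le\sigma^2$ satisfies*

$$
\mathrm{RAD}_s(\mathcal M)\ge(1-o(1))\,g_B(u+\sigma^2).
$$

*If $\sigma^2$ is an integer, the dummy mechanism $\mathcal M_{\sigma^2}$ attains this bound up to a factor $1+o(1)$.*

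*Proof.* By (5) and (7), $g_B(u+\sigma^2)\ge d^{-w}$ for large $d$. Exponentially small terms are thus negligible, and Proposition 5.1 gives the last statement.

For the lower bound we may assume $s\le s_0:=\lceil w\log_2d\rceil+1$. Indeed, at $s=s_0$ the claimed bound is already $1-o(1)$ by (5), and the attacker can ignore further attributes.

Fix a small $\rho>0$, and take $t,c_0$ from Lemma 5.2. Set

$$
J=\min\big\{n,\ \lceil\omega\,(u+\sigma^2)\log d\rceil\big\},
$$

where $\omega\to\infty$ sufficiently slowly. By (7), Theorem 4.4 applies and $\tau\log d\to0$. The attacker runs Algorithm 1 and outputs a uniformly random member of $\mathcal L$ that matches the target on $S$. If there is none, the output is arbitrary. We average over a uniform $S$, independent of everything else.

Let $H$ be the event $\Delta(Z_1,\mathcal L)\le C_1\tau$. Fix the target and a list of size $L$ for which $H$ holds. For large $d$, Lemma 5.2 applies to the near copy $v$, and $C_1\tau\le\eta$. On $E$, the attacker selects $v$ with probability $1/(1+X_++X_-)$. There are two cases.

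- If $\lambda\le\rho^{-2}$, the conditional mean of this quantity is at least $g_B(L)-\rho^3$. By (5), $g_B(L)\ge\rho^2/2$.
- If $\lambda>\rho^{-2}$, Jensen's inequality bounds the conditional mean below by $1/(1+(1+\rho)\lambda)\ge(1-2\rho)/\lambda$. By (5), $g_B(L)\le1/\lambda$.

In both cases the attack succeeds with probability at least $(1-3\rho)g_B(L)$.

We have $\Pr[H]\ge1-\rho$ and $\mathbb E[|\mathcal L|\mid H]\le\frac{1+\rho}{1-\rho}(u+\sigma^2)$. By Jensen's inequality and the monotonicity properties of $g_B$, the overall success probability is at least

$$
(1-3\rho)(1-\rho)\,g_B\Big(\frac{1+\rho}{1-\rho}(u+\sigma^2)\Big)\ge(1-6\rho)\,g_B(u+\sigma^2).
$$

Some fixed $S$ does at least as well as the average. By (1), the success probability for a non-participant is exponentially small. Since $\rho$ was arbitrary, the theorem follows. ∎

The bound depends on $u$ and $\sigma^2$ only through their sum. One unit of squared error protects the target as much as one further record unknown to the attacker.

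**Example 5.4.** Take $w=3$, $u=1$, and let $d\to\infty$ with $n/\log d\to\infty$. Without auxiliary knowledge, $99$ dummy records give RAD $0.01$, and this error is optimal. Every mechanism with the same error has RAD above $0.69$ against seven known attributes, and above $0.95$ against ten.

The same list determines the optimal attribute advantage. For real $L\ge1$, let $\bar h_B(L)$ be the infimum of $\mathbb E\,h_B(L')$ over random positive integers $L'$ with $\mathbb EL'\le L$.

**Theorem 5.5** (Optimal attribute advantage). *Let $u=1$ and assume (7). Then*

$$
\inf_{\operatorname{err}(\mathcal M)\le\sigma^2}\mathrm{Adv}_s(\mathcal M)=\bar h_B(1+\sigma^2)+o(1).
$$

*Adding a random number of dummy records attains this value up to $o(1)$.*

*Proof.* For the upper bound, add $L'-1$ dummies, reveal $L'$ to the attacker, and apply Proposition 5.1.

The function $\bar h_B$ is convex and nonincreasing, with values in $[0,\frac12]$. Since $h_B(1)=\frac12$, Markov's inequality gives $\bar h_B(1+x)\ge(1-x)/2$. These facts show that its slope at $L$ is at least $-1/L$. Hence

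$$
\bar h_B(aL)\ge\bar h_B(L)-(a-1)\qquad\text{for }a\ge1. \tag{8}
$$

Also $\bar h_B\ge g_B/2$, by (6) and the convexity of $g_B$. We may therefore assume $s\le s_0$, as before.

Compute the same list as in Theorem 5.3, and average over $S$ and $j$. If $\lambda\le\rho^{-2}$, output the majority value at $j$ among the matching members, with ties broken at random. On $H$, Lemma 5.2 shows that this succeeds with probability at least $\frac12+h_B(|\mathcal L|)-2\rho$. If $\lambda>\rho^{-2}$, guess at random. The same bound holds, because $h_B(|\mathcal L|)\le\rho$ by (5) and (6).

The advantage is thus at least $\bar h_B(\mathbb E[|\mathcal L|\mid H])-O(\rho)$. By (8), this is at least $\bar h_B(1+\sigma^2)-O(\rho)$, with an absolute implied constant. Let $\rho\to0$. ∎

## 6. Consequences for Noise Calibration

Theorem 5.3 says that the necessary error grows exponentially in $s$. In this section we locate where that growth stops, and compare the optimum with standard mechanisms. Put $\Gamma=\min\{n,d^{w-1}\}$.

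**Theorem 6.1** (Logarithmic knowledge suffices). *For every $\rho\in(0,1/2)$ there are $c,C>0$ such that the following holds for large $d$. If $u\le c\,d^{w-1}$, $s\ge C\log d$ and $\operatorname{err}(\mathcal M)\le c\,\Gamma$, then*

$$
\mathrm{RAD}_s(\mathcal M)\ge1-\rho .
$$

*If also $s<d$, then $\mathrm{Adv}_s(\mathcal M)\ge\frac12-\rho$.*

*Proof.* Apply Theorem 4.4 with $t=2$, failure probability $\rho/4$, and $J=\min\{n,\lfloor c_1d^{w-1}\rfloor\}$. Choose $c_1$, and then $c$, small enough that $u\le J$ and

$$
C_1\tau\le\beta:=\min\{\eta,\ \rho/4,\ 1/50\}.
$$

For even $w$, include both signs of every member in the list. When the near copy is present, it agrees with the target on at least a $0.98$ fraction of the attributes. By balance, every other candidate agrees on at most a $0.55$ fraction.

Use $s'=\lceil C\log d\rceil$ uniformly random known attributes, and output the candidate that agrees with the most of them. Apply Hoeffding's inequality at the agreement threshold $3/4$. A wrong candidate wins with probability at most $2Je^{-0.08s'}$, which is $o(1)$ for large $C$. Together with (1), this proves the first claim.

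For the second claim, output the selected candidate's value at a uniform attribute $j$ outside those used. The near copy is wrong there with probability at most $\beta d/(d-s')\le\rho/2$. ∎

If $n\le c\,d^{w-1}$, we may take $u=n$. The released marginals and $O(\log d)$ attributes then reveal the target almost completely, with no knowledge of any other record.

**Corollary 6.2** (Optimal calibration). *Let $u=1$, and let $\sigma_*^2(s,\gamma)$ be the infimum of $\operatorname{err}(\mathcal M)$ over mechanisms with $\mathrm{RAD}_s(\mathcal M)\le\gamma$. For large $d$, all $s\le d/4$ and all $e^{-\sqrt d}\le\gamma\le\frac12$,*

$$
c\,\min\Big\{\frac{2^s}{\gamma},\ \frac{\Gamma}{\log^4d}\Big\}
\ \le\ \sigma_*^2(s,\gamma)\ \le\
C\,\min\Big\{\frac{2^s}{\gamma},\ \Gamma\Big\}.
$$

*Moreover, $\sigma_*^2(s,\gamma)=\Theta(\Gamma)$ when $s\ge C\log d$.*

*For attribute inference with a fixed $\gamma\in(0,\frac12)$, the same statements hold for all $s\le d-1$, with constants depending on $\gamma$.*

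*Proof.* If $\sigma^2\le\Gamma/\log^4d$, then (7) holds. Theorem 5.3 and (5) give $\gamma\ge(1-o(1))/(1+\sigma^2/B)$, so $\sigma^2\ge B/(3\gamma)$. For attribute inference, use Theorem 5.5 and $\bar h_B\ge g_B/2$ in the same way. Theorem 6.1 gives the lower bounds for $s\ge C\log d$.

For the upper bounds, choose the best of three mechanisms.

*Dummy records.* If $2^s/\gamma\le\Gamma$, then Proposition 5.1 and (5) show that $\lceil2B/\gamma\rceil$ dummies suffice for reconstruction. By (6), $\lceil B/\gamma^2\rceil$ dummies suffice for attribute inference.

*No release.* The constant output $0$ has error $n$ and advantage zero.

*Gaussian noise.* Add independent noise of variance $\sigma^2=64k/d$. After subtracting the known records, the attacker sees $\chi(Z_1)$ plus noise. Given the noise alone and $s\le d/4$ attributes, reconstruction succeeds with probability at most $e^{-d/32}$, by Hoeffding's inequality. The likelihood ratio between the two experiments has second moment $e^{k/\sigma^2}=e^{d/64}$. By Cauchy–Schwarz, the actual success probability is at most $e^{-d/128}\le\gamma$.

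For attribute inference, flipping one attribute moves $\chi$ by $2\binom{d-1}{w-1}^{1/2}$. Gaussian noise of variance $d^{w-1}/\gamma^2$ therefore gives advantage at most $\gamma$. ∎

Independent noise cannot reach the first term of this law, however precisely it is calibrated.

**Proposition 6.3.** *Let $u=1$. Suppose $\mathcal M$ adds independent Laplace or Gaussian noise of variance $\sigma^2=o(d^{w-1})$ to each query. Then $\mathrm{RAD}_s(\mathcal M)=1-o(1)$, already for $s=0$ if $w$ is odd and for $s=1$ if $w$ is even.*

*Proof.* The attacker maximizes $\langle\varphi(v),R_1\rangle$ over all records $v$. Fix $\beta\in(0,\eta)$. By Lemma 4.1, for large $d$, any $v$ with $\Delta(v,Z_1)\ge\beta$ differs from $Z_1$ on at least $\beta k/4$ queries.

Put $\bar\sigma=\max\{\sigma,1\}$. Both noise laws satisfy $\mathbb Ee^{xN}\le e^{\bar\sigma^2x^2}$ for $|x|\le1/\bar\sigma$. Chernoff's bound with $x=1/(2\bar\sigma^2)$ shows that $v$ scores at least as high as $Z_1$ with probability at most $\exp(-\beta k/(16\bar\sigma^2))$. Since $k/\bar\sigma^2\gg d$, a union bound over the $2^d$ records shows that the maximizer is within $\Delta$-distance $\beta$ with probability $1-o(1)$.

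For even $w$, one random known attribute fixes the sign with probability at least $1-\beta$. Apply (1) and let $\beta\to0$. ∎

At constant risk and minimal auxiliary knowledge, Laplace or Gaussian calibration thus needs squared error of order at least $d^{w-1}$, while the optimum is constant. That improvement is fragile. By Theorem 6.1, every mechanism that achieves it fails against $O(\log d)$ known attributes.

## 7. Conclusion

We determined the optimal trade-off between error and reconstruction advantage for marginal queries on uniform data, over all mechanisms. Below the scale $\min\{n,d^{w-1}\}$, the best use of squared error $\sigma^2$ is to hide the target among $\sigma^2$ random records. Auxiliary knowledge eliminates these records at an exponential rate. Calibrating to a weak attacker can therefore save a polynomial factor in error, but only if the attacker's knowledge is truly limited to logarithmically many attributes.

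Three questions remain open: the extension to correlated priors, the corresponding trade-off for efficient attackers, and the logarithmic factors at the crossover in Corollary 6.2.

## References

1. B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
2. B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.
3. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
4. M. Cairney-Leeming, S. Bombari, M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.
5. T. Dick, C. Dwork, M. Kearns, T. Liu, A. Roth, G. Vietri, Z. S. Wu. Confidence-ranked reconstruction of census microdata from published statistics. *PNAS*, 2023.
6. I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.
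7. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
8. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
9. E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 2002.
10. S. Garfinkel, J. M. Abowd, C. Martindale. Understanding database reconstruction attacks on public data. *Communications of the ACM*, 2019.
11. R. Ge, T. Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. *APPROX/RANDOM*, 2015.
12. P. Guerra-Balboa, A. Sauer, H. H. Arcolezi, T. Strufe. Understanding disclosure risk in differential privacy with applications to noise calibration and auditing. *PVLDB*, 2026. Extended version: arXiv:2603.12142.
13. J. Hayes, S. Mahloujifar, B. Balle. Bounding training data reconstruction in DP-SGD. *NeurIPS*, 2023.
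14. S. P. Kasiviswanathan, M. Rudelson, A. Smith, J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. *STOC*, 2010.
15. H. Kido, Y. Yanagisawa, T. Satoh. An anonymous communication technique using dummies for location-based services. *ICPS*, 2005.
16. R. Kueng, J. A. Tropp. Binary component decomposition, Part I: The positive-semidefinite case. *SIAM Journal on Mathematics of Data Science*, 2021.
17. B. Kulynych, J. F. Gomez, G. Kaissis, J. Hayes, B. Balle, F. P. Calmon, J. L. Raisaro. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. *NeurIPS*, 2025.
18. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
19. A. Levi, Y. Dagan. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680, 2026.
20. J. Margaryan, N. Gupta. Ball differential privacy: How to mitigate data reconstruction with less noise. arXiv:2607.04209, 2026.
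21. A. Narayanan, V. Shmatikov. Robust de-anonymization of large sparse datasets. *IEEE S&P*, 2008.
22. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
23. M. Swanberg, M. S. M. S. Annamalai, J. Hayes, B. Balle, A. Smith. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158.
24. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

## Appendix A. Additional Proofs

We prove Lemma 4.3. Let $V=(v_1,\dots,v_J)$ consist of independent uniform records, with $J\le d^{w-1}$. For a record $x$, write $q_l=\langle x,v_l\rangle/d$.

### A.1 Balance and Property (R1)

Balance imposes polynomially many conditions. By Hoeffding's inequality, each fails with probability at most $2e^{-2d^{1/3}}$.

Except with probability $d^{-w}$, all distinct pairs satisfy $|\langle v_l,v_{l'}\rangle|/d\le C\sqrt{\log d/d}$. Lemma 4.1 then gives

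$$
\mathbb E\max_l\sum_{l'\ne l}K(v_l,v_{l'})^2\le\frac{CJ\log^wd}{d^w}\le\frac{C\log^wd}{d}.
$$

For large $d$ we have $J\le k$. Theorem 2.2(2) and Markov's inequality show that $\|G-I\|\le d^{-1/12}$ with probability $1-o(1)$.

### A.2 Property (R2) for $w\ge3$

Split the sum according to the set $I(x)=\{l:|q_l|>d^{-2/5}\}$.

*Large overlaps.* Let $r=\lceil2d^{4/5}\rceil$. Apply Theorem 2.2(1), with a union bound over all sets of at most $r$ members of $V$. With probability $1-o(1)$, every such set $I$ and every $x$ satisfy

$$
\sum_{l\in I}q_l^2\le\Big(1+C\sqrt{r\log d/d}\Big)^2\le1+d^{-1/12}.
$$

Any $r$ members of $I(x)$ would contribute more than $2$. Hence $|I(x)|<r$, and the bound applies to $I(x)$ itself.

Put $\mu=\max_l|q_l|$ for even $w$, and $\mu=\max\{0,\max_lq_l\}$ for odd $w$. In both cases $q_l^w\le\mu q_l^2$ and $\mu\le1-\Delta(x,V)$. By Lemma 4.1,

$$
\sum_{l\in I(x)}K(x,v_l)\le\mu\big(1+d^{-1/12}\big)+\frac{w^2r}{d}\le1-\Delta(x,V)+Cd^{-1/12}.
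$$

*Small overlaps.* Fix $x$. The variables $K(x,v_l)\,\mathbf 1\{|q_l|\le d^{-2/5}\}$ are independent. By Lemma 4.1, each has variance at most $1/k$ and absolute value at most $Cd^{-2w/5}\le Cd^{-6/5}$. Since $\mathbb EK(x,v_l)=0$, each mean has absolute value at most $2e^{-d^{1/5}/2}$.

By Bernstein's inequality, except with probability $e^{-d}$,

$$
\sum_{l\notin I(x)}K(x,v_l)\le C\Big(\sqrt{Jd/k}+d^{-1/5}\Big).
$$

A union bound over the $2^d$ records $x$ makes this hold for all $x$ with probability $1-o(1)$. Since $Jd/k\le CJ/d^{w-1}$, adding the two parts proves (R2).

### A.3 Property (R2) for $w=2$

Let $b\in\mathbb R^J$ be a unit vector, let $m=\|b\|_\infty$, and let $X_b=\sum_lb_lr_l$ for independent uniform signs $r_l$. Then

$$
\|X_b^2-1\|_2^2=2\Big(1-\sum_lb_l^4\Big)\ge2(1-m).
$$

Bonami's inequality and Hölder's inequality give $\|f\|_2\le9\|f\|_1$ for polynomials of degree two. Therefore

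$$
\|X_b^2-1\|_2\le9\,\big\||X_b|-1\big\|_2\,\big\||X_b|+1\big\|_2\le18\sqrt{2(1-\mathbb E|X_b|)}.
$$

Combining the two estimates,

$$
1-\mathbb E|X_b|\ge\frac{1-m}{324}. \tag{9}
$$

View $V$ as a $d\times J$ matrix. Its rows are independent, so symmetrization and contraction give

$$
\mathbb E\sup_{\|b\|\le1}\Big(\frac{\|Vb\|_1}{d}-\mathbb E|X_b|\Big)\le2\sqrt{J/d}.
$$

The supremum is nonnegative. By Markov's inequality, with probability at least $1-\rho/2$ it is at most $\zeta_0=4\sqrt{J/d}/\rho$. Assume this event.

Fix $x$, and let $q=(q_1,\dots,q_J)$ and $\alpha=\|q\|$. Since $K(x,v_l)=(dq_l^2-1)/(d-1)\le q_l^2$, it suffices to bound $\alpha^2$. We may assume $\alpha>0$. Take $b=q/\alpha$, so that

$$
\alpha=\frac{\langle x,Vb\rangle}{d}\le\frac{\|Vb\|_1}{d}\le\mathbb E|X_b|+\zeta_0 .
$$

By (9), the number $y=1-\alpha+\zeta_0$ satisfies $y\ge(1-m)/324\ge0$. Since $\max_l|q_l|=m\alpha$,

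$$
2\Delta(x,V)=1-m\alpha=(1-m)+m(1-\alpha)\le325\,y .
$$

Finally, $\alpha\le1+\zeta_0$ gives

$$
\alpha^2\le\alpha+\zeta_0(1+\zeta_0)=1-y+2\zeta_0+\zeta_0^2\le1-\frac{\Delta(x,V)}{200}+C\sqrt{J/d},
$$

where the last step uses $J\le d$. This proves (R2) and completes the proof of Lemma 4.3. ∎
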